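\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Pn}[Tm]{Proposition}
\newtheorem{La}[Tm]{Lemma}
\newtheorem{Cy}[Tm]{Corollary}
\theoremstyle{definition}
\newtheorem{Dn}[Tm]{Definition}
\numberwithin{equation}{section}
\keywords{V\aa ge inequality, Kondratiev space, Wick product, anyons}
\title[The critical exponent in V\aa ge's inequality]
{Anyonic stochastic distributions and the critical exponent in V\aa ge's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we determine how far V\aa ge's inequality
$\|fg\|_q\le C\|f\|_p\|g\|_q$ can be improved when the variables satisfy
$z_kz_j=e^{i\pi\kappa}z_jz_k$ for $j<k$, where $0\le\kappa\le1$. For the
Kondratiev weights it holds if and only if $q-p>\max(1-\kappa,\frac12)$.
For multiplicative weights whose generators are bounded away from $1$, we
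give a necessary and sufficient summability condition. The condition
acquires a logarithm at $\kappa=\frac12$, and for $\frac12<\kappa<1$ it
characterizes validity for all orderings of the weights. Applications are
given to linear systems and to reduced density matrices of even order.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we find the least loss of regularity with which stochastic
distributions can be multiplied when their variables commute up to a fixed
phase. The Wick product on the Kondratiev space is controlled by an
inequality of V\aa ge; see \cite{V,HOUZ}. Alpay and Salomon \cite{AS} proved
its counterpart on the full Fock space, under a nuclearity assumption, and
based on it a theory of non-commutative linear systems. Versions are now
known for $q$-deformed Fock spaces \cite{JL}, for the Grassmann algebra
\cite{APS} and for the ternary Grassmann algebra \cite{ACK}. The proof in
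\cite{AS}, and those modeled on it in \cite{APS,ACK}, begin by replacing all
coefficients with their moduli. We measure what is lost in that step.

The introduction has three parts. We first review the commutative and free
inequalities, then describe the algebras to be studied, and finally state
the results.

\subsection{The commutative and the free inequalities}
Let $(a_j)_{j\ge1}$ be real numbers with $\inf_ja_j>1$. The Kondratiev
weights are $a_j=2j$. For a formal series $f=\sum f_\alpha z^\alpha$ and
$p\in\mathbb R$, put
\begin{equation}\label{norm}
\|f\|_p^2=\sum_\alpha|f_\alpha|^2(a^\alpha)^{-p},
\end{equation}
where $a^\alpha$ is the value of the monomial $z^\alpha$ at $z_j=a_j$.
V\aa ge's inequality is the estimate
\begin{equation}\label{vage}
\|fg\|_q\le C\|f\|_p\|g\|_q,\qquad p<q .
\end{equation}
We write $t_j=a_j^{-(q-p)}$. For commuting variables \eqref{vage} holds with
$C^2=\sum_\alpha t^\alpha$, which is finite if and only if
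$\sum t_j<\infty$. For the Kondratiev weights this means $q-p>1$.

For free variables, \cite[Theorems 3.3 and 4.1]{AS} give the same formula,
with $\alpha$ running over words. Here the Hilbert--Schmidt condition is
unnecessary, as follows from the work of Ji and Lytvynov
\cite[Theorem 5.2 and Remark 5.5]{JL}. Indeed,
$\|f\otimes g\|_q=\|f\|_q\|g\|_q$ for homogeneous $f$, and summing over the
degrees gives \eqref{vage} for every $q>p$. A positive threshold for $q-p$
can therefore come only from relations between the variables.

\subsection{Variables which commute up to a phase}
Throughout the paper,
\[
0\le\kappa\le1,\qquad\omega=e^{i\pi\kappa},\qquad m\in\{2,3,\dots,\infty\}.
\]
We impose the relations
\begin{equation}\label{rel}
z_kz_j=\omega z_jz_k\qquad(j<k),
\end{equation}
and also $z_j^m=0$ if $m$ is finite. Conjugating the coefficients replaces
$\omega$ by $\overline\omega$, so the whole unit circle is covered. The
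relations \eqref{rel} are the discrete form of the anyon relations studied
in \cite{LM,GM,BLW}.

\begin{Dn}
Let $\ell_m$ be the set of finitely supported integer sequences $\alpha$
with $0\le\alpha_j<m$, and let
$z^\alpha=z_1^{\alpha_1}z_2^{\alpha_2}\cdots$. The Wick product of formal
series indexed by $\ell_m$ is determined by
\[
z^\alpha z^\beta=\sigma(\alpha,\beta)z^{\alpha+\beta},\qquad
\sigma(\alpha,\beta)=\omega^{\sum_{j<k}\alpha_k\beta_j},
\]
where $z^{\alpha+\beta}=0$ if $\alpha+\beta\notin\ell_m$. We denote by
$\Gamma_{-p}$ the Hilbert space of series with finite norm \eqref{norm}.
\end{Dn}

For $(\kappa,m)=(0,\infty)$ and $a_j=2j$, the union of the $\Gamma_{-p}$ is
the Kondratiev space. The pair $(1,2)$ gives the Grassmann algebra, and
$(\frac23,3)$ gives, up to conjugation, the ternary Grassmann algebra. In
all cases the argument of \cite{AS} yields \eqref{vage} when
$\sum t_j<\infty$, a condition independent of $\kappa$. For multiplicative
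weights this is the condition obtained in \cite[Theorem 4.6]{APS} and
\cite[Theorem 3.9]{ACK}, which are the closest earlier results known to us.

\subsection{The main results and an outline of the paper}
For $0<u\le1$ define
\[
\Phi_\kappa(u)=\begin{cases}
u^{1/(1-\kappa)},&0\le\kappa<\frac12,\\
u^2\log(e/u),&\kappa=\frac12,\\
u^2,&\frac12<\kappa\le1,
\end{cases}
\qquad\text{and put}\quad S_\kappa(t)=\sum_j\Phi_\kappa(t_j).
\]
Let $C(t)\in[1,\infty]$ be the best constant in \eqref{vage}. As we check in
Section 2, it depends on $a,p,q$ only through $t=(t_j)$.

\begin{Tm}\label{A}
Assume that $0<t_j\le\delta<1$ for all $j$. There are positive constants
$c_1=c_1(\kappa)$ and $c_2=c_2(\kappa,\delta)$ with the following
properties.
\begin{enumerate}[(a)]
\item We have $\log C(t)\le c_2(1+S_\kappa(t))$.
\item If $\kappa\le\frac12$ or $\kappa=1$, then
$\log C(t)\ge c_1S_\kappa(t)-1$. Hence \eqref{vage} holds if and only if
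$S_\kappa(t)<\infty$.
\item If $\frac12<\kappa<1$, the same lower bound holds after a suitable
permutation of $t$. Hence \eqref{vage} holds for all orderings of the
weights if and only if $\sum t_j^2<\infty$.
\end{enumerate}
\end{Tm}

For the Kondratiev weights no permutation is needed.

\begin{Tm}\label{B}
Let $a_j=2j$, let $p<q$, and put $s_\kappa=\max(1-\kappa,\frac12)$. Then
\eqref{vage} holds if and only if $q-p>s_\kappa$. As
$\varepsilon=q-p-s_\kappa$ decreases to $0$, the logarithm of the best
constant is comparable to $\varepsilon^{-1}$ if $\kappa\ne\frac12$, and to
$\varepsilon^{-2}$ if $\kappa=\frac12$, with constants depending on
$\kappa$.
\end{Tm}

Thus every non-trivial phase improves the inequality, and the improvement
in the exponent stops at $\omega=i$. For the ternary Grassmann algebra the
threshold drops from $1$ to $\frac12$, and no further. The obstruction
comes from linear forms when $\kappa<\frac12$, and from products of pairs
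of variables when $\kappa\ge\frac12$. The case $\kappa=0$ is classical. At
$\kappa=1$ the exponent $\frac12$ reflects Yang's bounds for fermionic
density matrices \cite{Y1,Y2}. Our main concern is the range $0<\kappa<1$.

Section 2 reduces the problem to homogeneous multipliers. In Section 3 we
prove the upper bound, for all degrees at once, by an argument of
Phragm\'en--Lindel\"of type. Section 4 contains the lower bounds, and
Section 5 treats the Kondratiev weights. In Section 6 we give the
applications, including an anyonic version of Yang's bounds.

\section{The best constant and its homogeneous parts}

We write $\|\cdot\|$ for the norm in which the $z^\alpha$ are orthonormal,
$M_f$ for left multiplication by $f$, and $|\alpha|=\sum\alpha_j$. Inner
products are linear in the first variable.

\begin{Dn}
Let $t$ be a finite or infinite sequence of positive numbers, one for each
variable, and put $\|f\|_{(t)}^2=\sum|f_\alpha|^2t^{-\alpha}$. We denote by
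$C(t)^2$ the least constant $K\ge0$ such that
\[
\|fg\|^2\le K\|f\|_{(t)}^2\|g\|^2
\]
for all polynomials $f,g$. We denote by $D_n(t)$ the least such constant
when $f$ is homogeneous of degree $n$.
\end{Dn}

When $t_j=a_j^{-(q-p)}$, the automorphism $z_j\mapsto a_j^{-q/2}z_j$ turns
$\|\cdot\|_q$ into $\|\cdot\|$ and $\|\cdot\|_p$ into $\|\cdot\|_{(t)}$. An
inequality for polynomials extends to series by Fatou's lemma. So $C(t)$ is
indeed the best constant in \eqref{vage}. The antilinear map which fixes the
$z_j$ and reverses products respects \eqref{rel} and preserves all these
norms. Hence the best constant for $gf$ is the same as that for $fg$.

Clearly $C(t)=\sup_NC(t_1,\dots,t_N)$. Decomposing $f$ by degree and using
the Cauchy--Schwarz inequality, we also have
\begin{equation}\label{CD}
\sup_nD_n(t)\le C(t)^2\le\sum_{n\ge0}D_n(t),\qquad
D_n(\theta t)=\theta^nD_n(t)\quad(\theta>0).
\end{equation}

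\begin{La}\label{blocks}
Let $B_1,\dots,B_r$ be disjoint finite intervals of indices. Then
\[
D_{n_1+\dots+n_r}(t)\ge\prod_{l=1}^rD_{n_l}(t|_{B_l}).
\]
\end{La}

\begin{proof}
List the intervals from left to right. A homogeneous multiplier maps
different degrees to orthogonal subspaces, so in the definition of $D_n$ we
may take $g$ homogeneous too. Let $f_l,g_l$ be homogeneous polynomials in
the variables of $B_l$. By \eqref{rel}, $(f_1\cdots f_r)(g_1\cdots g_r)$ is a
unimodular multiple of $(f_1g_1)\cdots(f_rg_r)$. Both $\|\cdot\|$ and
$\|\cdot\|_{(t)}$ are multiplicative on products of polynomials from
successive intervals, and the claim follows.
\end{proof}

\begin{Dn}
An \emph{$\omega$-system} is a tuple of unitary operators $U_1,\dots,U_N$
with $U_kU_j=\omega U_jU_k$ for $j<k$. For $\alpha\in\mathbb Z^N$ we write
$U^\alpha=U_1^{\alpha_1}\cdots U_N^{\alpha_N}$, so that
$U^\alpha U^\beta=\sigma(\alpha,\beta)U^{\alpha+\beta}$. The \emph{regular}
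system acts on $\ell^2(\mathbb Z^N)$ by
$U^\alpha e_\beta=\sigma(\alpha,\beta)e_{\alpha+\beta}$.
\end{Dn}

\begin{Pn}\label{transfer}
Let $t=(t_1,\dots,t_N)$. For an $\omega$-system $U$ and a unit vector $x$,
put $P(\alpha)=|\langle U^\alpha x,x\rangle|^2$. Then
\begin{equation}\label{tr}
4^{-n}\sup_{U,x}\sum_{\substack{\alpha\in\{0,1\}^N\\|\alpha|=n}}t^\alpha P(\alpha)
\le D_n(t)\le
4\sup_{U,x}\sum_{\substack{\alpha\in\mathbb N_0^N\\|\alpha|=n}}t^\alpha P(\alpha).
\end{equation}
In particular, if $E\subset\{0,1\}^N$ consists of indices of degree $n$ and
the operators $U^\alpha$, $\alpha\in E$, commute, then
\begin{equation}\label{comm}
D_n(t)\ge4^{-n}\sum_{\alpha\in E}t^\alpha .
\end{equation}
\end{Pn}

\begin{proof}
Let $U$ be the regular system and $f(U)=\sum f_\alpha U^\alpha$. Identifying
$z^\beta$ with $e_\beta$, we obtain $fg$ from $f(U)g$ by discarding the
coordinates outside $\ell_m$. Hence $\|M_f\|\le\|f(U)\|$. The norm of an
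operator is at most twice its numerical radius, and for $f$ homogeneous of
degree $n$,
\[
|\langle f(U)x,x\rangle|^2\le\|f\|_{(t)}^2
\sum_{\alpha\in\mathbb N_0^N,\,|\alpha|=n}t^\alpha P(\alpha).
\]
This proves the upper bound.

For the lower bound take any $U$ and $x$, and consider the unit vector
\[
X=2^{-N/2}\sum_{\beta\in\{0,1\}^N}z^\beta\otimes(U^\beta)^*x .
\]
If $\alpha\in\{0,1\}^N$ has degree $n$, exactly $2^{N-n}$ of these $\beta$
satisfy $\alpha+\beta\in\{0,1\}^N$. Since
$\sigma(\alpha,\beta)U^{\alpha+\beta}(U^\beta)^*=U^\alpha$, we get
\[
\langle(M_{z^\alpha}\otimes I)X,X\rangle=2^{-n}\langle U^\alpha x,x\rangle .
\]
Let $f=\sum t^\alpha\overline{\langle U^\alpha x,x\rangle}z^\alpha$ and
$\Sigma=\sum t^\alpha P(\alpha)$, both sums being over such $\alpha$. Then
$\|f\|_{(t)}^2=\Sigma$ and $\|M_f\|\ge2^{-n}\Sigma$, as required.

Finally, finitely many commuting unitaries have a joint approximate
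eigenvector. Along it $P(\alpha)\to1$ for all $\alpha\in E$, which gives
\eqref{comm}.
\end{proof}

\section{Ordered products and an inequality for the Wick product}

In this section we fix an $\omega$-system $U_1,\dots,U_N$ and a unit vector
$x$, and put $P(\alpha)=|\langle U^\alpha x,x\rangle|^2$ for
$\alpha\in\mathbb Z^N$. For Majorana operators, sums of such numbers are
studied under the name of commutation index; see \cite{ACKK}. We use the
standard device of writing $P(\alpha)$ as an expectation in $x\otimes x$.
The point is that the operators which then appear can be multiplied in two
opposite orders, and this gives estimates with two opposite phases.

\begin{La}\label{two}
Let $\varphi_j(w)=\sum_{l\in\mathbb Z}c_j(l)w^l$, $1\le j\le N$, be absolutely
convergent Fourier series on the unit circle. For $n\in\mathbb Z$ and
$\eta=\pm1$,
\[
\Bigl|\sum_{\alpha_1+\dots+\alpha_N=n}P(\alpha)
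\prod_{j=1}^Nc_j(\alpha_j)e^{i\eta\pi\kappa\alpha_j^2/2}\Bigr|
\le\prod_{j=1}^N\|\varphi_j\|_\infty .
\]
\end{La}

\begin{proof}
Put $V_j=U_j\otimes U_j^*$ and $Q(\alpha)=\sum_{j<k}\alpha_j\alpha_k$. Since
$U_N^{\alpha_N}\cdots U_1^{\alpha_1}=\omega^{Q(\alpha)}U^\alpha$, we have
\begin{align*}
\langle V_1^{\alpha_1}\cdots V_N^{\alpha_N}(x\otimes x),x\otimes x\rangle
&=\omega^{-Q(\alpha)}P(\alpha),\\
\langle V_N^{\alpha_N}\cdots V_1^{\alpha_1}(x\otimes x),x\otimes x\rangle
&=\omega^{Q(\alpha)}P(\alpha).
\end{align*}
The $V_j$ are unitary, so the function
\[
w\longmapsto\langle\varphi_1(wV_1)\cdots\varphi_N(wV_N)(x\otimes x),x\otimes x\rangle,
\qquad|w|=1,
\]
is bounded by $\prod\|\varphi_j\|_\infty$. The same bound holds for its
$n$-th Fourier coefficient, which is
\[
\sum_{\alpha_1+\dots+\alpha_N=n}\omega^{-Q(\alpha)}P(\alpha)\prod_jc_j(\alpha_j).
\]
In this sum $2Q(\alpha)=n^2-\sum\alpha_j^2$. Removing the constant factor
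$e^{-i\pi\kappa n^2/2}$ gives the claim for $\eta=1$. The product in the
reverse order gives it for $\eta=-1$.
\end{proof}

\begin{Tm}\label{upper}
Let $0<t_j<1$ for $1\le j\le N$, and put
\[
\Psi_\kappa(u)=\frac1\pi\int_0^\infty
\frac{\log\bigl(1+4u^2y^{2(1-\kappa)}\bigr)}{1+y^2}\,dy .
\]
Then for every $n\ge0$,
\[
D_n(t)\le4\exp\sum_{j=1}^N\Bigl(\Psi_\kappa(t_j)+\frac{t_j^2}{1-t_j}\Bigr).
\]
\end{Tm}

\begin{proof}
We enlarge the right-hand sum in \eqref{tr} by allowing the exponent $-1$,
and we insert a complex parameter $\lambda$. Set
\[
b_j(0)=1,\quad b_j(\pm1)=\lambda t_j,\quad b_j(l)=t_j^l\ \ (l\ge2),\quad
b_j(l)=0\ \ (l\le-2),
\]
and
\[
F(\lambda)=\sum_{\alpha_1+\dots+\alpha_N=n}P(\alpha)\prod_jb_j(\alpha_j).
\]
The sum has finitely many non-zero terms, and $F$ is a polynomial of degree
at most $N$. At $\lambda=1$ all terms are non-negative, and they include
those on the right of \eqref{tr}. It therefore suffices to bound $F(1)$.

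Put $\gamma=1-\kappa$, and let $\lambda=re^{-i\eta\pi\gamma/2}$ with $r\ge0$
and $\eta=\pm1$. We apply Lemma \ref{two} with
$c_j(l)=b_j(l)e^{-i\eta\pi\kappa l^2/2}$. The coefficients
$c_j(\pm1)=-i\eta rt_j$ are purely imaginary, so for $|w|=1$,
\[
|\varphi_j(w)|\le|1-2i\eta rt_j\operatorname{Re}w|+\sum_{l\ge2}t_j^l
\le(1+4r^2t_j^2)^{1/2}\exp\frac{t_j^2}{1-t_j}.
\]
Consequently
\begin{equation}\label{rays}
\log|F(re^{\pm i\pi\gamma/2})|\le
\sum_j\Bigl(\frac12\log(1+4r^2t_j^2)+\frac{t_j^2}{1-t_j}\Bigr).
\end{equation}
If $\gamma=0$, the case $r=1$ is the desired bound.

If $\gamma>0$, the function $F(\zeta^\gamma)(1+\zeta)^{-N}$ is bounded and
holomorphic in the right half-plane, and continuous on its closure. The
logarithm of its modulus is thus at most the Poisson integral of its
boundary values. Since $\log|1+\zeta|$ equals its own Poisson integral,
\[
\log F(1)\le\frac1\pi\int_{\mathbb R}\frac{\log|F((iy)^\gamma)|}{1+y^2}\,dy .
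\]
Inserting \eqref{rays} with $r=|y|^\gamma$ completes the proof.
\end{proof}

The three regimes arise from the behavior of $\Psi_\kappa$ near $0$.

\begin{La}\label{psi}
There is a constant $c(\kappa)$ such that
$\Psi_\kappa(u)\le c(\kappa)\Phi_\kappa(u)$ for $0<u\le1$.
\end{La}

\begin{proof}
Again let $\gamma=1-\kappa$. If $\gamma>\frac12$, replace $1+y^2$ by $y^2$
and substitute $y=u^{-1/\gamma}v$. This gives
\[
\pi\Psi_\kappa(u)\le u^{1/\gamma}\int_0^\infty\log(1+4v^{2\gamma})\frac{dv}{v^2},
\]
and the integral is finite. If $\gamma<\frac12$, then
$\pi\Psi_\kappa(u)\le4u^2\int_0^\infty y^{2\gamma}(1+y^2)^{-1}dy$, and again
the integral is finite. If $\gamma=\frac12$, splitting at $y=u^{-2}$ gives
\[
\pi\Psi_{1/2}(u)\le2u^2\log(1+u^{-4})+u^2\int_1^\infty\log(1+4v)\frac{dv}{v^2}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}(a)]
We may assume that $t$ is finite. Let $\theta=\sqrt\delta$, so that
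$t_j/\theta\le\theta$. We have $u^2\le\Phi_\kappa(u)$ and
$\Phi_\kappa(t_j/\theta)\le\theta^{-2}\Phi_\kappa(t_j)$. By \eqref{CD},
Theorem \ref{upper} and Lemma \ref{psi},
\[
C(t)^2\le\sum_{n\ge0}\theta^nD_n(t/\theta)\le\frac4{1-\theta}
\exp\Bigl(\frac{c(\kappa)+(1-\theta)^{-1}}{\theta^2}S_\kappa(t)\Bigr).
\qedhere
\]
\end{proof}

\section{Weyl operators and lower bounds for the Wick product}

By Proposition \ref{transfer}, lower bounds come from $\omega$-systems with
large expectations. We use the known realization of anyons by Weyl, or
vertex, operators; see \cite{CL}. We smear these operators over intervals
whose lengths will be adapted to the weights.

\begin{La}\label{weyl}
Let $y_1,\dots,y_N$ be positive numbers with sum $1$. Put $y_0=1$ and
$d_{jk}=y_j+\dots+y_k$. There are an $\omega$-system $W_1,\dots,W_N$ and a
unit vector $\Omega$ such that, with $W_0=I$,
\[
|\langle W_jW_k^*\Omega,\Omega\rangle|^2=|\langle W_j^*W_k\Omega,\Omega\rangle|^2
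\ge\Bigl(\frac{y_jy_k}{e^3d_{jk}^2}\Bigr)^\kappa,\qquad0\le j<k\le N .
\]
\end{La}

\begin{proof}
Let $\mathcal K=L^2((0,\infty),d\tau/\tau)$. The Weyl operators on the
symmetric Fock space over $\mathcal K$ are unitaries $W(\xi)$,
$\xi\in\mathcal K$, which satisfy
\[
W(\xi)W(\xi')=e^{i\operatorname{Im}\langle\xi,\xi'\rangle}W(\xi+\xi'),\qquad
\langle W(\xi)\Omega,\Omega\rangle=e^{-\|\xi\|^2/2},
\]
where $\Omega$ is the vacuum; see \cite[\S20]{Par}.

Divide $[-1,1]$ into successive intervals $I_0,\dots,I_N$ of lengths
$y_0,\dots,y_N$. Let $\mu_j$ be the uniform probability measure on $I_j$, and
write $\widehat\mu(\tau)=\int e^{i\tau u}d\mu(u)$. Each difference
$\widehat\mu_j-\widehat\mu_k$ is $O(\tau)$ at $0$ and $O(1/\tau)$ at infinity,
so it belongs to $\mathcal K$. If $\nu,\nu'$ are differences of the $\mu_j$,
then
\begin{equation}\label{energy}
\langle\widehat\nu,\widehat{\nu'}\rangle=\iint\Bigl(\log\frac1{|u-v|}
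+\frac{i\pi}2\operatorname{sgn}(u-v)\Bigr)d\nu(u)\,d\nu'(v).
\end{equation}
To see this, integrate the identity
\[
\int_0^\infty e^{-\epsilon\tau}\bigl(e^{i\tau(u-v)}-1\bigr)\frac{d\tau}\tau
=\log\epsilon-\log(\epsilon-i(u-v))
\]
against $\nu\otimes\nu'$, which annihilates constants, and let
$\epsilon\downarrow0$ by dominated convergence.

Put $\xi_j=\sqrt\kappa(\widehat\mu_j-\widehat\mu_0)$ and $W_j=W(\xi_j)$. For
$1\le j<k$, formula \eqref{energy} gives
\[
\operatorname{Im}\langle\xi_k,\xi_j\rangle=\frac{\pi\kappa}2(1-1+1+0)=\frac{\pi\kappa}2 .
\]
Hence $W_kW_j=\omega W_jW_k$. Moreover,
$\iint\log\frac1{|u-v|}d\mu_j\,d\mu_j=\frac32+\log\frac1{y_j}$, and
$|u-v|\le d_{jk}$ on $I_j\times I_k$. Therefore
\[
\|\xi_j-\xi_k\|^2\le\kappa\Bigl(3+\log\frac{d_{jk}^2}{y_jy_k}\Bigr),
\qquad0\le j<k\le N.
\]
Both quantities in the statement equal $e^{-\|\xi_j-\xi_k\|^2}$.
\end{proof}

The logarithm at $\kappa=\frac12$ comes from the following entropy estimate.

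\begin{La}\label{entropy}
With the same notation,
\[
\sum_{1\le j<k\le N}\frac{y_jy_k}{d_{jk}}\ge\sum_{j=1}^Ny_j\log\frac1{y_j}-2 .
\]
\end{La}

\begin{proof}
The function $\psi(v)=\log(1+1/v)-1/(1+v)$ is positive and decreasing on
$(0,\infty)$. It is the derivative of $v\log(1+1/v)$, so its integral is
$1$. For $j<k$,
\begin{equation}\label{tele}
\frac{y_k}{d_{jk}}=\log\frac{d_{jk}}{d_{j,k-1}}-\psi\Bigl(\frac{d_{j,k-1}}{y_k}\Bigr).
\end{equation}
For fixed $k$, the numbers $d_{j,k-1}$, $1\le j<k$, are the right endpoints
of non-overlapping subintervals of $[0,\infty)$ of lengths $y_j$. Thus
\[
\sum_{1\le j<k}y_j\psi(d_{j,k-1}/y_k)\le\int_0^\infty\psi(v/y_k)\,dv=y_k .
\]
In the same way $\sum_{j\ge1}y_j\log d_{jN}\ge\int_0^1\log v\,dv=-1$. Multiply
\eqref{tele} by $y_j$ and sum. The logarithms telescope in $k$, and we obtain
\[
\sum_{1\le j<k\le N}\frac{y_jy_k}{d_{jk}}\ge\sum_{j=1}^Ny_j\log\frac{d_{jN}}{y_j}-1
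\ge\sum_{j=1}^Ny_j\log\frac1{y_j}-2 .\qedhere
\]
\end{proof}

\begin{Pn}\label{lower}
Let $0<t_j\le1$ for $1\le j\le N$.
\begin{enumerate}[(a)]
\item If $\kappa<1$, then
$D_1(t)\ge\frac1{16e^3}\bigl(\sum_jt_j^{1/(1-\kappa)}\bigr)^{1-\kappa}$.
\item If $\kappa=\frac12$, then
$D_2(t)\ge\frac1{32e^{3/2}}\bigl(2S_{1/2}(t)-e^3\bigr)$.
\item For every $\kappa$ there is a permutation $t'$ of $t$ such that
$D_2(t')\ge\frac1{32}\bigl(\sum_jt_j^2-1\bigr)$. If $\kappa=1$, one may take
$t'=t$.
\end{enumerate}
\end{Pn}

\begin{proof}
(a) Since $d_{0k}\le2$, Lemma \ref{weyl} gives
$|\langle W_k\Omega,\Omega\rangle|^2\ge y_k^\kappa/(4e^3)$. Choose $y_k$
proportional to $t_k^{1/(1-\kappa)}$ and apply \eqref{tr}.

(b) Put $Y=\sum t_j^2$ and $y_j=t_j^2/Y$. Lemma \ref{weyl} provides large
expectations for $W_jW_k^*$, whereas \eqref{tr} involves no adjoints. At
$\omega=i$ the adjoints can be absorbed into a new $\omega$-system by means
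of Klein factors.

Let $A,B$ be anticommuting unitary $2\times2$ matrices, and let $v$ be a
unit eigenvector of $AB$. For $J\subset\{1,\dots,N\}$ define
\[
U_j=W_j\otimes A\quad(j\in J),\qquad U_j=W_j^*\otimes B\quad(j\notin J).
\]
Let $j<k$. If both or neither belong to $J$, then $U_kU_j=\omega U_jU_k$. If
exactly one does, the commutation factor is $-\overline\omega$, which equals
$\omega$ because $\omega=i$. So $U$ is an $\omega$-system. With
$x=\Omega\otimes v$, each pair separated by $J$ satisfies
\[
t_jt_k|\langle U_jU_kx,x\rangle|^2\ge e^{-3/2}\,Y\,\frac{y_jy_k}{d_{jk}} .
\]
A uniformly random $J$ separates each pair with probability $\frac12$.
Hence \eqref{tr} and Lemma \ref{entropy} give
\[
32e^{3/2}D_2(t)\ge Y\Bigl(\sum_jy_j\log\frac1{y_j}-2\Bigr)
=2S_{1/2}(t)+Y\log Y-4Y .
\]
The minimum of $Y\log Y-4Y$ over $Y>0$ is $-e^3$.

(c) Let $t_1^*\ge t_2^*\ge\cdots$ be the decreasing rearrangement of $t$.
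For $l\le N/2$, place $t_{2l-1}^*$ at position $l$ and $t_{2l}^*$ at position
$N+1-l$. The product $U_jU_k$ commutes with $U_h$ whenever $j<h<k$, so the
operators $U_lU_{N+1-l}$ commute. By \eqref{comm},
\[
16D_2(t')\ge\sum_{l\le N/2}t^*_{2l-1}t^*_{2l}\ge\sum_{l\le N/2}(t^*_{2l})^2
\ge\frac12\Bigl(\sum_jt_j^2-1\Bigr).
\]
When $\omega=-1$, products over disjoint pairs always commute, so the
weights need not be moved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}(b) and (c)]
By Proposition \ref{lower} there is $L=L(\kappa)>0$ with the following
property. Every finite sequence in $(0,1]$ with $S_\kappa\ge L$ satisfies
$\max(D_1,D_2)\ge e$, after a permutation if $\frac12<\kappa<1$.

Cut the indices into successive intervals, closing each one as soon as the
sum of $\Phi_\kappa(t_j)$ over it reaches $L$. Since $\Phi_\kappa\le1$, that
sum is at most $L+1$. The number $r$ of completed intervals is therefore
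at least $S_\kappa(t)/(L+1)-1$, and it is infinite if $S_\kappa(t)=\infty$.
If $\frac12<\kappa<1$, permute the weights inside each completed interval as
above. Lemma \ref{blocks} and \eqref{CD} give $C^2\ge e^r$. This is the
claim, with $c_1=1/(2L+2)$.
\end{proof}

In particular, the nuclearity assumption of \cite{AS} cannot be removed for
any of these algebras.

\begin{Cy}
Let $\inf_ja_j>1$. Then \eqref{vage} holds for some $p<q$ if and only if
$\sum_ja_j^{-d}<\infty$ for some $d>0$.
\end{Cy}

\begin{proof}
Sufficiency follows from Theorem \ref{A}(a). Necessity follows from
Proposition \ref{lower}(a) if $\kappa<1$, and from Theorem \ref{A}(b) if
$\kappa=1$.
\end{proof}

\section{The anyonic Kondratiev space of stochastic distributions}

We turn to the weights $a_j=2j$ in their natural order. At $q-p=\frac12$,
the nested pairs used above have bounded total weight. To settle this
endpoint we nest a second time, and use polynomials of degree four.

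\begin{proof}[Proof of Theorem \ref{B}]
Put $s=q-p$, so that $t_j=(2j)^{-s}\le2^{-s}$. By comparison with an
integral, $S_\kappa(t)$ is finite exactly when $s>s_\kappa$. As
$\varepsilon=s-s_\kappa\downarrow0$, it is comparable to $\varepsilon^{-1}$ for
$\kappa\ne\frac12$, and to $\varepsilon^{-2}$ for $\kappa=\frac12$. By Theorem
\ref{A}, only the lower bound for $\frac12<\kappa<1$ remains to be proved.

Work in the regular system, with $N$ as large as needed. For $b\ge1$ let
\[
E_b=\{U_jU_k:\ 2^b<j<k\le2^{b+1},\ j+k=3\cdot2^b+1\}.
\]
These $2^{b-1}$ pairs are nested, so the elements of $E_b$ commute. If
$w\in E_b$ and $w'\in E_{b'}$ with $b<b'$, then $w'w=\omega^4ww'$. The sum
of $t_jt_k$ over $E_b$ is at least
\[
2^{b-1}2^{-2s(b+2)}=\tfrac18\,2^{-(2s-1)(b+2)}.
\]
Call $b$ good if $(2s-1)(b+2)\le1$. For good $b$ this sum is at least
$\frac1{16}$.

Let $R=2^{18}$, and take $2R$ consecutive good integers
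$b_0+1,\dots,b_0+2R$. Consider all products
\[
ww',\qquad w\in E_{b_0+l},\quad w'\in E_{b_0+2R+1-l},\quad1\le l\le R .
\]
They commute with one another. Indeed, $ww'$ commutes with every $U_h$ whose
index lies between the two dyadic intervals involved, and this handles
different values of $l$. If $ww'$ and $vv'$ have the same $l$, then
\[
ww'vv'=\omega^4wvw'v'=\omega^4vwv'w'=vv'ww'.
\]
Let $B$ be the union of the $2R$ dyadic intervals. By \eqref{comm},
\[
D_4(t|_B)\ge4^{-4}\cdot R\cdot16^{-2}=4 .
\]
If there are $r$ disjoint runs of $2R$ good integers, Lemma \ref{blocks} and
\eqref{CD} give $C(t)\ge2^r$. For $s\le\frac12$ every $b$ is good, so
$C(t)=\infty$. For $s=\frac12+\varepsilon$, all $b\le1/(2\varepsilon)-2$ are
good, so $\log C(t)\ge c/\varepsilon$ for small $\varepsilon$, with an absolute
constant $c>0$.
\end{proof}

\section{Applications to linear systems and to density matrices}

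As in \cite[Section 5]{AS}, consider the system
\begin{equation}\label{system}
y_n=\sum_{k=0}^nh_ku_{n-k},\qquad n\ge0,
\end{equation}
where the products are now the Wick products of Section 1.

\begin{Cy}
Let $a_j=2j$ and $p<q$. The following are equivalent.
\begin{enumerate}[(a)]
\item Every system \eqref{system} with $\sum_k\|h_k\|_p<\infty$ maps bounded
sequences in $\Gamma_{-q}$ to bounded sequences in $\Gamma_{-q}$.
\item $q-p>\max(1-\kappa,\frac12)$.
\end{enumerate}
\end{Cy}

\begin{proof}
Theorem \ref{B} and the triangle inequality show that (b) implies (a).
Conversely, (a) implies that the product maps
$\Gamma_{-p}\times\Gamma_{-q}$ into $\Gamma_{-q}$. Each coefficient of a
product depends on finitely many coefficients of the factors. By the closed
graph theorem the product is separately continuous, and by uniform
boundedness it satisfies \eqref{vage}. Theorem \ref{B} now gives (b).
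\end{proof}

The second application concerns $N$ variables and no weights. The
$n$-particle reduced density matrix of a unit vector $g\in\Gamma_0$ is
\[
\bigl(\langle M_{z^\alpha}M_{z^\beta}^*g,g\rangle\bigr)_{|\alpha|=|\beta|=n}.
\]
Let $\Lambda_{n,N}$ be the supremum over $g$ of its largest eigenvalue. When
$m=2$, the $M_{z_j}$ are the creation operators of hard-core anyons on $N$
sites. For fermions and fixed even $n$, the order of growth $N^{n/2}$ goes
back to Yang \cite{Y1,Y2}. For $v\ge1$ put
\[
R_\kappa(v)=\begin{cases}
v^{1-\kappa},&\kappa<\frac12,\\
\sqrt{v\log(ev)},&\kappa=\frac12,\\
\sqrt v,&\kappa>\frac12.
\end{cases}
\]

\begin{Tm}\label{yang}
There is $K=K(\kappa)$ such that, for all even $n$ with $2\le n\le N$,
\[
K^{-1}R_\kappa(N/n)\le\Lambda_{n,N}^{1/n}\le K R_\kappa(N/n).
\]
\end{Tm}

\begin{proof}
Since
$\sum f_\alpha\overline{f_\beta}\langle M_{z^\alpha}M_{z^\beta}^*g,g\rangle=\|M_f^*g\|^2$,
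we have $\Lambda_{n,N}=D_n(1,\dots,1)$. Below, $c$ denotes positive constants
depending only on $\kappa$.

Let $u=1/(2R_\kappa(N/n))$. Then $u\le\frac12$ and $N\Phi_\kappa(u)\le cn$.
By \eqref{CD}, Theorem \ref{upper} and Lemma \ref{psi},
\[
\Lambda_{n,N}=u^{-n}D_n(u,\dots,u)\le4u^{-n}e^{cn}.
\]
This is the upper bound.

Next we claim that $\Lambda_{2,M}\ge cR_\kappa(M)^2$ for all $M\ge2$. For
$\kappa<\frac12$, apply Proposition \ref{lower}(a) to two intervals of length
$\lfloor M/2\rfloor$ and use Lemma \ref{blocks}. For $\kappa>\frac12$, use
Proposition \ref{lower}(c). For $\kappa=\frac12$, Proposition \ref{lower}(b)
with $t_j=M^{-1/2}$ gives $\Lambda_{2,M}\ge cM(\log M+2-e^3)$, and the
finitely many small $M$ are covered by $\Lambda_{2,M}\ge1$.

Finally, take $n/2$ disjoint intervals of length
$M=\lfloor2N/n\rfloor\ge\max(2,N/n)$. Lemma \ref{blocks} gives
$\Lambda_{n,N}\ge\Lambda_{2,M}^{n/2}$, and the lower bound follows.
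\end{proof}

The exponent $1/(1-\kappa)$ and the threshold $\frac12$ have counterparts in
integrable quantum field theory, in the study of path-ordered exponentials
of vertex operators \cite{BLZ}. That analogy suggested the use of ordered
products in Section 3, although no result from that theory is used here.

Two questions remain open. For $\frac12<\kappa<1$ and general weights in
one prescribed order, we do not decide whether $\sum t_j^2<\infty$ is
necessary for \eqref{vage}. For $\frac12\le\kappa<1$, we do not determine
the growth of $\Lambda_{n,N}$ when $n$ is odd.

\end{document}
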